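# Short Proofs for Monte-Carlo Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be an $m\times n$ matrix and $B$ an $n\times p$ matrix. Drineas and Kannan showed that two passes and $O(smp)$ further time produce a matrix $P$ with $E\|P-AB\|_F^2\le W^2/s$, where $W$ is the sum of the norms of the $n$ rank one terms of $AB$. We prove this theorem, resource bounds included, by taking $P$ to be a random Riemann sum. The variance calculation is the classical one; the saving is that no separate sampling routine has to be built and verified. The memory is $O(s(m+p))$ words if each column of $A$ is read together with the matching row of $B$. For other orders we use $O(n)$ more words, as the original proof does, and we show that $\Omega(n)$ bits can be necessary. We also give a short, self-contained proof of their 2-norm bound for matrices with bounded entries held in RAM. It keeps their algorithm and their constant $7/3$, and replaces their upper limit on $s$ by the weaker assumption $m+p\ge16$.

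## 1 Introduction

When two data matrices are too large for main memory, one often settles for an estimate of their product made from a few columns and rows. The basic guarantee for such estimates is due to Drineas and Kannan [4]. Our aim is to prove it with as few ingredients as possible.

We write $a_k$ for the $k$-th column of $A$ and $b_k$ for the $k$-th row of $B$. The Euclidean, Frobenius and operator norms are $|\cdot|$, $\|\cdot\|_F$ and $|\cdot|_2$. Then

$$AB=\sum_{k=1}^n a_kb_k,\qquad w_k:=\|a_kb_k\|_F=|a_k||b_k|,\qquad W:=\sum_{k=1}^n w_k .$$

Spread the $k$-th term evenly over an interval of length $w_k$, and lay these intervals end to end. The product becomes the integral of a step function whose values all have norm one. We cut the range into $s$ equal cells and evaluate the function at one random point in each. The constant norm gives the error bound. The points come out in increasing order, so one scan of the data evaluates them all.

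As in [4], the input is a list of entries, each position appearing at most once, and zeros may be omitted. We call the input *aligned* if a pass delivers the pairs $(a_k,b_k)$ one after another. This holds when $A$ is stored by columns, $B$ is stored by rows, and the two are read side by side. Arithmetic operations, square roots and uniform random numbers have unit cost. A pass may spend constant time per listed entry and per index $k$, and this time is counted separately, as in [4]. The main theorem of [4] is the following.

**Theorem 1** *For every positive integer $s$, a randomized algorithm makes two passes over $A$ and $B$, spends $O(smp)$ further time, and writes on a write-only tape a matrix $P$ with*

$$E\|P-AB\|_F^2\le\frac1s\Big(\sum_{k=1}^n|a_k||b_k|\Big)^2\le\frac1s\|A\|_F^2\|B\|_F^2 .$$

*It uses $O(s(m+p))$ words of RAM on aligned input. On input in arbitrary order it also uses a table of $O(n)$ words.*

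The statement in [4] does not mention the table, but the proof there (Lemma 5) computes all the lengths $|a_k|,|b_k|$ and leaves them out of the memory count. So no strength has been lost. Section 5 shows that some such proviso is unavoidable.

The shortest earlier proof that we know has two parts. The first averages $s$ independent copies of $Wa_kb_k/w_k$, with $k$ drawn with probability $w_k/W$, and adds their variances. This is Maurey's argument [12], carried out entry by entry in [4, 5]. The second part produces the draws without storing the $n$ probabilities. One runs $s$ reservoir samplers and proves by induction that each ends with the right distribution, as for the Select procedure of [5]. Alternatively, one could draw $s$ independent points of $[0,W)$ and sort them.

Our proof dispenses with the second part, since a running sum is all it needs. The gain is modest, and it concerns the theorem as a whole. For the inequality taken alone, Maurey's calculation is one line long, and we do not shorten it.

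The saving is larger for the second theorem of [4], whose original proof rests on the Füredi–Komlós eigenvalue bound [6].

**Theorem 2** *Suppose that $A$ and $B$ are held in RAM and that their entries have absolute value at most $M>0$. For every positive integer $s$, a randomized algorithm computes in $O(smp)$ time a matrix $P$ such that, for each $0<\delta<1$, with probability at least $1-\delta$,*

$$|P-AB|_2\le 2nM^2\sqrt{\frac{m+p+2\ln(1/\delta)}{s}} .$$

*In particular, if $m+p\ge16$, then $|P-AB|_2\le\frac73\,nM^2\sqrt{(m+p)/s}$ with probability at least $1-(m+p)^{-1}$.*

Drineas and Kannan assume $s\le(m+p)/(11\ln(m+p))^6$, which forces $m+p\ge(11\ln2)^6>16$. They ask whether this limit on $s$ can be dropped, and Theorem 2 drops it for their own algorithm. Their introduction prints the failure probability as $(m+n)^{-1}$, whereas their Theorem 4 proves $(m+p)^{-1}$. The Appendix treats the printed version.

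The tools we use are known. Taking one random point per cell is stratified sampling (see Haber [7]). Doing so along cumulative weights is Kitagawa's resampling scheme for particle filters [10], whose variance is known to be no larger than that of independent draws [3]. We have not seen it used to prove Theorem 1. Linear sketches [13] and priority sampling [2] give the weaker of the two bounds in Theorem 1 up to a constant, in more demanding models and with longer analyses.

For Theorem 2, the textbook route today is a net argument [14, Section 4.4]. It needs a covering estimate, a lemma passing from the net to the sphere, and a union bound. It also removes the limit on $s$, but in its usual form it reaches $7/3$ only by taking a constant factor more samples. We use one application of Jensen's inequality instead. This specializes the PAC-Bayesian method of Catoni and Giulini [1, Section 4.1], who use the same pair of shifted Gaussians; see also Zhivotovskiy [15]. Liu, Power and Chen [11] give a related argument that averages the moment generating function.

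## 2 The algorithm and the proof of Theorem 1

In this section the input is aligned. If $W=0$, then $AB=0$ and we output zero, so assume $W>0$. Put $W_k=w_1+\dots+w_k$ and $W_0=0$, and define

$$f(x)=\frac{a_kb_k}{w_k}\qquad\text{for } W_{k-1}\le x<W_k .$$

A zero term gets an empty interval. By construction,

$$\|f(x)\|_F=1\ \text{ on }[0,W),\qquad \int_0^W f(x)\,dx=AB. \tag{1}$$

The algorithm is as follows.

- **First pass.** Add up $W$ and set $h=W/s$. For $t=1,\dots,s$, independently pick $x_t$ uniformly in $[(t-1)h,\,th)$.
- **Second pass.** Start with $t=1$. On reading $(a_k,b_k)$, update the running sum $W_k$. While $t\le s$ and $x_t<W_k$, store $ha_k/w_k$ as column $t$ of $S$, store $b_k$ as row $t$ of $R$, and increase $t$ by one.
- Write out $P=SR$, one entry at a time.

**Proof of Theorem 1 (aligned input):** Since $x_1<\dots<x_s<W$, each point is handled at the index $k$ whose interval contains it. Hence $P=\sum_tX_t$ with $X_t=hf(x_t)$. The mean of $X_t$ is the integral of $f$ over the $t$-th cell, so (1) gives $EP=AB$ and $\|X_t\|_F=h$. The $X_t$ are independent, so their variances add:

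$$E\|P-AB\|_F^2=\sum_{t=1}^s\big(h^2-\|EX_t\|_F^2\big)\le sh^2=\frac{W^2}{s}. \tag{2}$$

Cauchy–Schwarz gives $W\le\|A\|_F\|B\|_F$. The RAM holds $S$, $R$, the points, the current pair and a few counters, which is $O(s(m+p))$ words. Filling $S$ and $R$ takes $O(s(m+p))$ time, and each of the $mp$ output entries takes $O(s)$. $\diamond$

Nothing is lost in accuracy. Since $\sum_tEX_t=AB$, we have $\sum_t\|EX_t\|_F^2\ge\|AB\|_F^2/s$. So the error in (2) is at most $(W^2-\|AB\|_F^2)/s$, which is the exact mean squared error of the algorithm in [4].

## 3 Input in arbitrary order

Only the bookkeeping changes.

**Proof of Theorem 1 (arbitrary order):** In the first pass, accumulate all the $|a_k|^2$ and $|b_k|^2$ in a table. Compute the $w_k$, pick the points $x_t$, and run the scan of Section 2 on the table. This lists, for each $k$, the indices $t$ with $W_{k-1}\le x_t<W_k$. Set $S$ and $R$ to zero. In the second pass, copy each entry of $ha_k/w_k$ and of $b_k$ into the columns of $S$ and the rows of $R$ listed for $k$, if there are any. Each position is written at most once, so the copying takes $O(s(m+p))$ time. The resulting $S$ and $R$ are those of Section 2. $\diamond$

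## 4 The second algorithm and its 2-norm bound

Here we use the algorithm of [4, Section 5] with uniform sampling.

- For all $i\le m$, $j\le p$ and $t\le s$, independently pick $k_{ijt}$ uniformly in $\{1,\dots,n\}$.
- Return $P_{ij}=\dfrac ns\displaystyle\sum_{t=1}^sA_{i,k_{ijt}}B_{k_{ijt},j}$.

This takes $O(smp)$ time, and $EP=AB$. Write $N=m+p$. The following lemma turns a bound for each fixed pair of vectors into a bound on the 2-norm.

**Lemma 1** *Let $Z$ be a random $m\times p$ matrix such that $Ee^{x^TZy}\le e^{|x|^2|y|^2/2}$ for all $x\in\mathbb R^m$ and $y\in\mathbb R^p$. Then, for every $\tau>0$,*

$$\mathrm{Prob}(|Z|_2\ge\tau)\le e^{N/2-\tau^2/8}.$$

**Proof:** Put $\lambda=\tau/(2N)$. Let $g\in\mathbb R^m$ and $g'\in\mathbb R^p$ be standard Gaussian vectors, independent of each other and of $Z$. Define

$$\varphi(x,y)=\lambda\,x^TZy-\tfrac12\lambda^2|x|^2|y|^2,\qquad \Phi(Z)=E_{g,g'}\,e^{\varphi(g,g')}.$$

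Averaging over $Z$ first and using the hypothesis gives $E\,\Phi(Z)\le1$.

Now fix $Z$ with $|Z|_2\ge\tau$. Choose $u,v$ with $|u|^2=|v|^2=N/2$ and $u^TZv\ge\tau N/2$. Translate the variables in the Gaussian integral by $(u,v)$, and then apply Jensen's inequality:

$$
\begin{aligned}
\ln\Phi(Z)&=\ln E_{g,g'}\exp\big(\varphi(g+u,\,g'+v)-u^Tg-v^Tg'-N/2\big)\\
&\ge\lambda\,u^TZv-\tfrac12\lambda^2\,(m+N/2)(p+N/2)-N/2\\
&\ge\tau^2/4-\tau^2/8-N/2 .
\end{aligned}
$$

The second line uses $E|g+u|^2=m+N/2$ and $E|g'+v|^2=p+N/2$. These two numbers add up to $2N$, so their product is at most $N^2$, which gives the third line. Thus $|Z|_2\ge\tau$ implies $\Phi(Z)\ge e^{\tau^2/8-N/2}$, and Markov's inequality finishes the proof. $\diamond$

**Proof of Theorem 2:** We use Hoeffding's lemma [8]: if $|X|\le c$, then $\psi(\theta):=\ln Ee^{\theta(X-EX)}\le\theta^2c^2/2$ for all real $\theta$. Indeed, $\psi(0)=\psi'(0)=0$, and $\psi''(\theta)$ is the variance of $X$ under a reweighted distribution, hence at most $c^2$.

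Let $Z=\frac{\sqrt s}{nM^2}(P-AB)$. Then

$$x^TZy=\sum_{i,j,t}x_iy_j\,(X_{ijt}-EX_{ijt}),\qquad X_{ijt}=\frac{A_{i,k_{ijt}}B_{k_{ijt},j}}{M^2\sqrt s}.$$

The $X_{ijt}$ are independent and satisfy $|X_{ijt}|\le1/\sqrt s$. Therefore

$$Ee^{x^TZy}\le\prod_{i,j,t}e^{x_i^2y_j^2/(2s)}=e^{|x|^2|y|^2/2}.$$

Lemma 1 with $\tau^2=4N+8\ln(1/\delta)$ gives the first claim. For the second, take $\delta=e^{-13N/72}$. Then $\tau=\frac73\sqrt N$, and $\delta\le1/N$ for $N\ge16$. $\diamond$

## 5 Tightness of the memory bound and an open problem

The alignment in Theorem 1 cannot simply be dropped. To show this we quote one result, which was not used above. Suppose that two players hold sets $U,V\subseteq\{1,\dots,n\}$. Any randomized protocol that decides whether $U\cap V=\emptyset$, with error probability at most $1/3$, exchanges $\Omega(n)$ bits [9]. The reduction is of a standard kind.

**Lemma 2** *Consider an algorithm that makes two passes over a single stream in which all of $A$ precedes all of $B$. Suppose that $E\|P-AB\|_F^2\le W^2/4$ for all $0/1$ inputs with $m=p=1$. Then the algorithm uses $\Omega(n)$ bits of memory.*

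**Proof:** Let $A$ and $B$ be the indicator vectors of $U$ and $V$, so that $AB=W=|U\cap V|$. If $W=0$, then $P=0$ with probability one. If $W>0$, then $W^2\,\mathrm{Prob}(P=0)\le W^2/4$. So testing whether $P=0$ decides disjointness with error at most $1/4$. The players can simulate the algorithm by sending its memory three times, with $O(1)$ more bits to report whether a nonzero output was written. $\diamond$

In this example $s(m+p)=8$. Hence, with words of $O(\log n)$ bits, no two-pass algorithm achieves the first bound of Theorem 1 in $O(s(m+p))$ words for every input order.

We do not know whether an argument as short as Lemma 1 can lower the leading constant $2$ in Theorem 2 to $\sqrt2$, the value suggested by large square Gaussian matrices.

## Appendix

The failure probability $(m+n)^{-1}$ in the introduction of [4] appears to be a misprint. It can still be obtained under the hypothesis of [4], of which we need only the consequence $s\le N$. The price is $O(\ln^3(m+n))$ extra time, paid only when $n$ is exponentially large in $N$.

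Let $L=\ln(m+n)$ and $c=\lceil6L/N\rceil$. Apply Theorem 2 with $cs$ samples per entry and $\delta=e^{-L}$. Since $(N+2L)/c\le4N/3$, with probability at least $1-(m+n)^{-1}$ we have

$$|P-AB|_2\le\frac4{\sqrt3}\,nM^2\sqrt{N/s}\le\frac73\,nM^2\sqrt{N/s}.$$

If $m+n\le e^{N/6}$, then $c=1$ and the algorithm is unchanged. Otherwise $N<6L$, so $cs\le12L$ and $mp\le9L^2$, and the whole running time is $O(L^3)$.
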